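\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.15in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\wid}{\operatorname{wid}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Unreplicated Functional Response Designs\\ via an Asymptotically Sharp Kahane Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A saturated unreplicated design has no residuals and no replicates to permute. Its usual analysis compares each estimated effect with a robust scale computed from all of them, and is justified for univariate normal errors. We determine the limiting worst-case familywise error rate of this analysis over all exchangeable errors, all configurations of effects and all separable Banach spaces of responses. The designs are balanced, orthogonal and two-level, and the number of contrasts tends to infinity. For a bounded Lipschitz M-estimator of scale tolerating a fraction $\beta<1/2$ of active effects, the limit is the nominal level $\alpha$, so univariate normal errors are asymptotically least favourable. For the order statistic matching a normal quantile $z$ with $\P(|Z|>z)<1/2$, it is $1-(1-\alpha)^{\exp(3/z^2)}$. For the median in a saturated design it is one. We also give simultaneous confidence balls whose radius is asymptotically that of an oracle when effects are very sparse, and conservative balls that are valid in finite samples. The main tool is a large-threshold Rademacher analogue of the Gaussian S-inequality, which holds in every norm and has an optimal constant.
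\end{abstract}

\section{Introduction}

A factorial experiment that is run once and fitted in full leaves no degrees of freedom for error. The remedy of \citet{Dan} is to suppose that most effects are inactive and to read the noise level off the smaller estimates. Many variants followed, of which that of \citet{Len} is the best known; see \citet{HB}. Several of them control error rates under every configuration of effects \citep{VW99,VW06,WW}. The proofs use independence of the estimates, together with normality or symmetric unimodality. Once the errors are non-normal, the estimates are in general dependent.

Permutation tests need only exchangeability, and apply equally well to curves and operators. \citet{KMS} proposed to make them affordable for such data by replacing simulation with Kahane--Khintchine inequalities. Their work meets two obstacles. First, the constants in the inequalities are too large, so they recalibrate by fitting a beta distribution to a few permutations. No level guarantee is proved for the fitted p-value. Second, in an unreplicated design, fixing the other factors leaves nothing to permute. They name unreplicated factorials as a motivation, and for their Latin square they resort to a stepdown scheme that cannot test the last factor.

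In this article, we show that the two obstacles can be overcome together. Given the unordered errors, the estimation errors of the $m$ contrasts of an orthogonal design are nearly pairwise independent draws from the two sample permutation distribution. The design has therefore already done the permuting. The draws are shifted by unknown effects, and there are too few of them to locate the tail probability $\alpha/m$ that simultaneous inference requires. We bridge this gap with a tail inequality. Let $S$ be a Rademacher sum in any normed space and let $Z$ be standard normal. If $\P(\|\theta+S\|>z)\le\P(|Z|>z)<1/2$ for some vector $\theta$, then
\begin{equation}\label{eq:intro}
\P(\|S\|>t)\le\bigl(e^{3/z^2}+o(1)\bigr)\P(|Z|>t),\qquad t\to\infty,
\end{equation}
uniformly in the space, the summands and $\theta$. The constant is optimal, and it becomes $1$ when the quantile is replaced by a Lipschitz scale functional. Our main result, Theorem~\ref{thm:main}, is the exact limit as $m\to\infty$ of the worst-case error rate of Daniel-type procedures. It assumes no moments, no central limit theorem, no bound on dimension and no sparsity.

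Earlier permutation methods for unreplicated factorials include \citet{LN}, \citet{PS} and \citet[Chapter~7]{BPSS}. Their exactness rests on null hypotheses under which other effects vanish as well. Finite-sample regression tests under exchangeable errors \citep{LB,Gua} remove the nuisance effects linearly, which takes residual degrees of freedom. \citet{SD} give design-based normal approximations that cover unreplicated designs, for scalar outcomes under moment conditions. We know of no earlier procedure that adapts to sparsity in a saturated design and covers all effects under exchangeability alone, even for scalar responses.

For centred Gaussian vectors, the S-inequality of \citet{LO99} gives \eqref{eq:intro} with constant $1$ for all $t\ge z$. For scalar Rademacher sums normalized by their variance, Gaussian tail bounds are due to \citet{Pin94,Pin12} and \citet{BD}. In general norms, the inequalities of \citet{Kah}, \citet{Tal} and \citet{DM} lose a constant factor in the exponent, whereas \eqref{eq:intro} is sharp up to a factor $1+o(1)$ in the probability.

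Section~\ref{sec:two} states the inequality and applies it to two samples. Section~\ref{sec:design} treats unreplicated designs, and Section~\ref{sec:ex} gives examples. Auxiliary inequalities are in Appendix~\ref{app:A} and the main proofs are in Appendix~\ref{app:B}.

\section{Two sample testing}\label{sec:two}

\subsection{Tail bounds in arbitrary norms}

For $x_1,\ldots,x_n$ in a real normed space and $w\in\{\pm1\}^n$, let $S(w)=\sum_iw_ix_i$. Throughout, $\eps$ is uniform on $\{\pm1\}^n$ and, for even $n$, $s$ is uniform on $\Omega_n=\{w:\sum_iw_i=0\}$. Thus $\|S(s)\|$ is the permuted statistic for two samples of equal size. We write $\Psi(t)=\P(|Z|>t)$, and $\varphi$ for the density of $Z$.

\begin{definition}[Scale function]
A \emph{scale function} is a nondecreasing $\rho:[0,\infty)\to[0,1]$ with $\rho(0)=0$ and $\rho(\infty)=1$ that is either Lipschitz or a step $\mathbf 1_{(z,\infty)}$ with $z>0$. Put
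\[
\beta=\E\rho(|Z|),\qquad
K=\begin{cases}1&\text{if $\rho$ is Lipschitz},\\ e^{3/z^2}&\text{if $\rho$ is a step at $z$}.\end{cases}
\]
The \emph{scale} of $T_1,\ldots,T_m\ge0$ is the M-estimator
$\hat\sigma=\inf\{\sigma>0:m^{-1}\sum_j\rho(T_j/\sigma)\le\beta\}$.
\end{definition}

For a step, $z\hat\sigma$ is the $(\lfloor\beta m\rfloor+1)$th largest $T_j$. A Lipschitz example is $\rho(x)=\min(x^2/4,1)$. In either case, a fraction less than $\beta$ of the $T_j$ can be sent to infinity while $\hat\sigma$ stays bounded.

\begin{theorem}[Rademacher S-inequality]\label{thm:tail}
Fix a scale function with $\beta<1/2$.
\begin{enumerate}
\item[(a)] Taking the supremum over all $n$, all normed spaces and all $\theta,x_1,\ldots,x_n$ with $\E\rho(\|\theta+S(\eps)\|)\le\beta$,
\[
\lim_{t\to\infty}\ \sup\ \frac{\P(\|S(\eps)\|>t)}{\Psi(t)}=K.
\]
\item[(b)] For any sequence of spaces and vectors with $t\to\infty$, $t^2=O(\log n)$ and $\E\rho(\|\theta+S(s)\|)\le\beta+o(t^{-2})$, we have $\P(\|S(s)\|>t)\le(K+o(1))\Psi(t)$.
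\end{enumerate}
\end{theorem}

\begin{remark}[On the constants]
The condition $\beta<1/2$ is necessary, since any multiple of $\eps_1+\eps_2$ vanishes with probability $1/2$. The factor $e^{3/z^2}$ is a lattice effect. A sum of $k$ equal terms can meet the quantile constraint with standard deviation about $1+1/(z\sqrt k)$. With $y=t^2/\sqrt k$, this multiplies its tail by $e^{y/z}$, while its negative fourth cumulant multiplies the tail by $e^{-y^2/12}$. The best choice is $y=6/z$.
\end{remark}

\subsection{Extrapolation from a few permutations}

The following counterpart of the empirical beta transform of \citet{KMS} has an asymptotic level guarantee.

\begin{corollary}\label{cor:two}
Fix a scale function with $\beta<1/2$. Let $Y_1,\ldots,Y_n$ be exchangeable in a separable Banach space, with $n$ even, and let $T_0=\|\sum_{i\le n/2}Y_i-\sum_{i>n/2}Y_i\|$. Let $\hat\sigma$ be the scale of the values of this statistic under $B$ independent uniform permutations. Put $\hat p=K\Psi(T_0/\hat\sigma)$, with $0/0=0$. If $u\to0$, $\log(1/u)=O(\log n)$ and $B/\log^3(1/u)\to\infty$, then $\P(\hat p\le u)\le(1+o(1))u$, uniformly over spaces and distributions.
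\end{corollary}

\section{Unreplicated designs}\label{sec:design}

A \emph{design} is an $n\times m$ matrix $(h_{ij})$ of signs, with $m\ge2$, whose columns sum to zero and are mutually orthogonal. Then $4$ divides $n$ and $m\le n-1$. The design is \emph{saturated} if $m=n-1$. Full factorials, regular fractions and Plackett--Burman designs are examples. We observe
\begin{equation}\label{eq:model}
Y_i=\mu_i+e_i,\qquad i=1,\ldots,n,
\end{equation}
in a separable real Banach space, where the $\mu_i$ are arbitrary fixed vectors and the errors $e_i$ are exchangeable. The effects and their estimates are
\[
\theta_j=\frac1n\sum_ih_{ij}\mu_i,\qquad\hat\theta_j=\frac1n\sum_ih_{ij}Y_i .
\]
Let $T_{[r]}$ be the $r$th largest of the norms $\|\hat\theta_j\|$, and let $\hat\sigma$ be their scale. For a data-dependent radius $R$, define
\[
\Err(R)=\sup\ \P\Bigl(\max_{j\le m}\|\hat\theta_j-\theta_j\|>R\Bigr),
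\]
where the supremum is over all spaces, all $\mu_i$ and all exchangeable error laws. This bounds the familywise error rate of declaring effect $j$ active when $\|\hat\theta_j\|>R$. Limits are taken along an arbitrary sequence of designs with $m\to\infty$.

\subsection{Contrasts as permutations}

A uniform random permutation of the errors does not change their law. Conditioning on their values before this permutation, we may therefore assume that
\begin{equation}\label{eq:cond}
\hat\theta_j=\theta_j+S(s^j),\qquad s^j_i=h_{\pi(i)j},
\end{equation}
where $\pi$ is uniform on the symmetric group $\mathbb S_n$ and the $x_i=(e_i-\bar e)/n$ are fixed with sum zero. Each $s^j$ is uniform on $\Omega_n$.

\begin{proposition}\label{prop:var}
For every design and all $g_1,\ldots,g_m:\Omega_n\to\R$,
\[
\Var\sum_jg_j(s^j)\le\Bigl(1+\frac{m-1}{n-2}\Bigr)\sum_j\Var g_j(s)\le2\sum_j\Var g_j(s).
\]
\end{proposition}

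\subsection{The worst-case error rate}

Fix $\alpha\in(0,1)$, and let $t_m$ satisfy $m\Psi(t_m)\to-\log(1-\alpha)$. For example, $t_m$ may be the level $\alpha$ critical value for the largest of $m$ independent absolute standard normals.

\begin{theorem}[Worst-case familywise error]\label{thm:main}
Fix a scale function. If $\beta<1/2$, then
\[
\lim_{m\to\infty}\Err(t_m\hat\sigma)=1-(1-\alpha)^K .
\]
The limit is attained with scalar responses and no active effects, and for Lipschitz $\rho$ it is attained by iid normal errors. If $\beta\ge1/2$ and the design is saturated, then $\Err(c\hat\sigma)=1$ for every $c>0$.
\end{theorem}

Thus, with a Lipschitz scale and $\beta<1/2$, the univariate normal critical value is asymptotically valid for curves under any $L^q$ norm and for operators under any Schatten norm. The procedure takes $m$ norm evaluations and no permutations. With an order statistic, one restores the level by replacing $\alpha$ with $1-(1-\alpha)^{1/K}$, and no larger nominal level will do.

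\subsection{Sparse effects}

Theorem~\ref{thm:main} is calibrated to the worst case and can be conservative for high-dimensional errors. When few effects are active, a higher order statistic removes this loss to first order.

\begin{theorem}[Oracle radius]\label{thm:sparse}
Let $1\le r=o(m)$ and $c_m=\{\log m/\log(m/r)\}^{1/2}$. For each fixed $\delta\in(0,1)$,
\[
\Err\bigl((1+\delta)c_mT_{[r]}\bigr)\to0,\qquad\Err\bigl((1-\delta)c_mT_{[r]}\bigr)\to1.
\]
\end{theorem}

If fewer than $r$ effects are nonzero, then $T_{[r]}\le\max_j\|\hat\theta_j-\theta_j\|$. Hence, for $r=m^{o(1)}$, the first radius is at most $1+\delta+o(1)$ times the smallest radius that covers all effects in the experiment at hand. Its coverage does not depend on sparsity.

\subsection{Finite samples}

For $0<p<1$, put
\[
\gamma_n(p)=\frac{\sqrt{n-2}-\sqrt{np/(1-p)}}{\sqrt{2(n-1)}},
\]
which is positive exactly when $p<(n-2)/(2n-2)$.

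\begin{theorem}[Finite-sample coverage]\label{thm:finite}
Let $0<p<(n-2)/(2n-2)$ and $1\le r<pm+1$, and suppose that
\[
\alpha_0:=\frac{2mp(1-p)}{2mp(1-p)+(pm-r+1)^2}<\alpha<1 .
\]
Then $\Err(R)\le\alpha$ for
\[
R=\frac{\sqrt n+1}{(\sqrt n-1)\,\gamma_n(p)}\Bigl(2+\sqrt{2\log\frac m{\alpha-\alpha_0}}\Bigr)T_{[r]}.
\]
\end{theorem}

Taking $p=(1-\eta)/2$ shows that the theorem applies whenever $r\le(1/2-\eta)m$ and $\alpha m\ge4/\eta^2$. Neither the fraction $1/2$ nor the order $1/m$ can be improved for saturated designs, by any radius that vanishes on noiseless sparse data.

\begin{proposition}\label{prop:lower}
In a saturated design, let $R$ vanish whenever at most $k$ of the $\hat\theta_j$ are nonzero. Then $\Err(R)\ge1/n$ for every $k\ge0$, and $\Err(R)=1$ if $k\ge n/2-1$.
\end{proposition}

\section{Examples}\label{sec:ex}

\paragraph{Daniel's statistic.} Daniel standardizes by the order statistic at the $68.3\%$ point, which corresponds to $z=1$. Then $K=e^3$, and a nominal level of $0.05$ has a limiting worst-case error rate of about $0.64$. The extremal errors consist of order $\log^2m$ equal outliers.

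\paragraph{Lenth's statistic.} Lenth's pseudo standard error is at most a constant times the median absolute estimate. In a saturated design with no active effects, two equal outliers make this median zero while $n/2-1$ estimates are nonzero. After adding sufficiently small normal noise, the test rejects with probability arbitrarily close to one, whatever its critical value. Independent errors do not prevent this: iid Bernoulli$(2/n)$ errors contain exactly two outliers with probability tending to $2e^{-2}$.

\paragraph{Latin squares.} Suppose that a Hadamard matrix of order $v$ exists, as it does for the order $v=12$ used by \citet{KMS}. The rows, columns and treatments of a Latin square then each split into $v-1$ sign contrasts, giving a design with $n=v^2$ and $m=3(v-1)$. Our results cover the three factors at once. The $\mu_i$ need not be additive, since the $\theta_j$ are defined by projection.

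\section{Discussion}

For large unreplicated designs with exchangeable errors, the validity of the classical analysis is decided by the scale estimator. A Lipschitz one with $\beta<1/2$ needs no correction in any norm, an order statistic needs an explicit correction, and the median admits none.

There are three limitations. Theorems~\ref{thm:tail}, \ref{thm:main} and~\ref{thm:sparse} are uniform limits without rates, and convergence may be slow because $t_m$ grows like $\sqrt{\log m}$. The constants in Theorem~\ref{thm:finite} are conservative. Finally, we treat only balanced sign contrasts, and exchangeability excludes factors that change the dispersion of the errors.

\begin{thebibliography}{99}\small
\bibitem[Augeri(2019)]{Aug} Augeri, F. (2019). A transportation approach to the mean-field approximation. arXiv:1903.08021.
\bibitem[Basso et al.(2009)]{BPSS} Basso, D., F. Pesarin, L. Salmaso and A. Solari (2009). \emph{Permutation Tests for Stochastic Ordering and ANOVA}. Springer.
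\bibitem[Bentkus and Dzindzalieva(2015)]{BD} Bentkus, V. and D. Dzindzalieva (2015). A tight Gaussian bound for weighted sums of Rademacher random variables. \emph{Bernoulli} 21.
\bibitem[Daniel(1959)]{Dan} Daniel, C. (1959). Use of half-normal plots in interpreting factorial two-level experiments. \emph{Technometrics} 1.
\bibitem[Delsarte(1973)]{Del} Delsarte, P. (1973). An algebraic approach to the association schemes of coding theory. \emph{Philips Res. Rep. Suppl.} 10.
\bibitem[Diaconis and Shahshahani(1987)]{DS} Diaconis, P. and M. Shahshahani (1987). Time to reach stationarity in the Bernoulli--Laplace diffusion model. \emph{SIAM J. Math. Anal.} 18.
\bibitem[Dilworth and Montgomery-Smith(1993)]{DM} Dilworth, S. and S. Montgomery-Smith (1993). The distribution of vector-valued Rademacher series. \emph{Ann. Probab.} 21.
\bibitem[Filmus(2016)]{Fil} Filmus, Y. (2016). An orthogonal basis for functions over a slice of the Boolean hypercube. \emph{Electron. J. Combin.} 23.
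\bibitem[Guan(2024)]{Gua} Guan, L. (2024). A conformal test of linear models via permutation-augmented regressions. \emph{Ann. Statist.} 52.
\bibitem[H\'ajek(1960)]{Haj} H\'ajek, J. (1960). Limiting distributions in simple random sampling from a finite population. \emph{Publ. Math. Inst. Hungar. Acad. Sci.} 5.
\bibitem[Hamada and Balakrishnan(1998)]{HB} Hamada, M. and N. Balakrishnan (1998). Analyzing unreplicated factorial experiments: a review with some new proposals. \emph{Statist. Sinica} 8.
\bibitem[Hoeffding(1963)]{Hoe} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.
\bibitem[Ivanisvili and Xie(2026)]{IX} Ivanisvili, P. and X. Xie (2026). Grokability in five inequalities. arXiv:2605.05193.
\bibitem[Kahane(1964)]{Kah} Kahane, J.-P. (1964). Sur les sommes vectorielles $\sum\pm u_n$. \emph{C. R. Acad. Sci. Paris} 259.
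\bibitem[Kashlak et al.(2020)]{KMS} Kashlak, A. B., S. Myroshnychenko and S. Spektor (2020). Functional response designs via the analytic permutation test. arXiv:2001.01130.
\bibitem[Lata{\l}a and Oleszkiewicz(1994)]{LO94} Lata{\l}a, R. and K. Oleszkiewicz (1994). On the best constant in the Khinchin--Kahane inequality. \emph{Studia Math.} 109.
\bibitem[Lata{\l}a and Oleszkiewicz(1999)]{LO99} Lata{\l}a, R. and K. Oleszkiewicz (1999). Gaussian measures of dilatations of convex symmetric sets. \emph{Ann. Probab.} 27.
\bibitem[Lei and Bickel(2021)]{LB} Lei, L. and P. J. Bickel (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. \emph{Biometrika} 108.
\bibitem[Lenth(1989)]{Len} Lenth, R. V. (1989). Quick and easy analysis of unreplicated factorials. \emph{Technometrics} 31.
\bibitem[Loughin and Noble(1997)]{LN} Loughin, T. M. and W. Noble (1997). A permutation test for effects in an unreplicated factorial design. \emph{Technometrics} 39.
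\bibitem[O'Donnell(2014)]{OD} O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
\bibitem[Pesarin and Salmaso(2002)]{PS} Pesarin, F. and L. Salmaso (2002). Exact permutation tests for unreplicated factorials. \emph{Appl. Stoch. Models Bus. Ind.} 18.
\bibitem[Pinelis(1994)]{Pin94} Pinelis, I. (1994). Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. \emph{Ann. Statist.} 22.
\bibitem[Pinelis(2012)]{Pin12} Pinelis, I. (2012). An asymptotically Gaussian bound on the Rademacher tails. \emph{Electron. J. Probab.} 17.
\bibitem[Prawitz(1972)]{Pra} Prawitz, H. (1972). Limits for a distribution, if the characteristic function is given in a finite domain. \emph{Skand. Aktuarietidskr.}
\bibitem[Shi and Ding(2022)]{SD} Shi, L. and P. Ding (2022). Berry--Esseen bounds for design-based causal inference with possibly diverging treatment levels and varying group sizes. Preprint.
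\bibitem[Stone(1965)]{Sto} Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. \emph{Ann. Math. Statist.} 36.
\bibitem[Talagrand(1988)]{Tal} Talagrand, M. (1988). An isoperimetric theorem on the cube and the Kintchine--Kahane inequalities. \emph{Proc. Amer. Math. Soc.} 104.
\bibitem[Vaaler(1985)]{Vaa} Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. \emph{Bull. Amer. Math. Soc.} 12.
\bibitem[Voss and Wang(1999)]{VW99} Voss, D. T. and W. Wang (1999). Simultaneous confidence intervals in the analysis of orthogonal saturated designs. \emph{J. Statist. Plann. Inference} 81.
\bibitem[Voss and Wang(2006)]{VW06} Voss, D. T. and W. Wang (2006). Analysis of orthogonal saturated designs. In \emph{Screening}. Springer.
\bibitem[Wu and Wang(2007)]{WW} Wu, S. S. and W. Wang (2007). Step-up simultaneous tests for identifying active effects in orthogonal saturated designs. \emph{Ann. Statist.} 35.
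\end{thebibliography}

\appendix

\section{Inequalities}\label{app:A}

We write $|a|$ for the Euclidean norm of $a\in\R^n$, and $X_a=\ip a\eps$. Uniform statements are proved along arbitrary sequences, whose index is suppressed. The positive constants $c,C$ do not depend on that index.

\subsection{Anti-concentration}

We use the following facts \citep{DS,Fil}. The functions on $\Omega_n$ split orthogonally into pairwise non-isomorphic irreducible $\mathbb S_n$-modules $V_0,\ldots,V_{n/2}$. The space $V_d$ is spanned by the permuted copies of $f_d(s)=\prod_{i\le d}(s_{2i-1}-s_{2i})/2$. On $V_d$, the operator $f\mapsto\sum_{i<j}(f-f\circ(ij))$ is multiplication by $d(n+1-d)$.

The next proof is the spectral argument of \citet{LO94}. \citet{IX} carried it over to $\Omega_n$ for unshifted scalar sums, and we add a sign to absorb the shift.

\begin{lemma}\label{lem:anti}
Let $n\ge4$ be even and $F=\|\theta+S(s)\|$. If $\P(F>x)\le p$, then $x\ge\gamma_n(p)(\E F^2)^{1/2}$. Moreover $\E F^2\ge\E\|S(s)\|^2$. The same holds with $\eps$ in place of $s$ and $\lim_n\gamma_n$ in place of $\gamma_n$.
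\end{lemma}

\begin{proof}
With an independent sign $\eps_0$, the law of $F$ is that of $\|G\|$, where $G=\eps_0\theta+S(s)$. Take $F=\|G\|$ and put
\[
\mathcal Lf=\sum_{i<j}\bigl(f-f\circ(ij)\bigr)+\frac n2\bigl(f-f(-\eps_0,\cdot)\bigr).
\]
Then $\mathcal LG=nG$. As $(n^2/2)I-\mathcal L$ has nonnegative entries, the triangle inequality gives $\mathcal LF\le nF$. Since $F$ is even in $(\eps_0,s)$, its components lie in $V_d$ for even $d$ and in $\eps_0V_d$ for odd $d$. The nonzero eigenvalues there are at least $2(n-1)$. Hence
\[
2(n-1)\Var F\le\E F\mathcal LF\le n\E F^2 .
\]
Cantelli's inequality gives $x\ge\E F-\{p\Var F/(1-p)\}^{1/2}$, which proves the first claim. The second follows from symmetry and convexity. For $\eps$, append zeros to the $x_i$ and let $n\to\infty$.
\end{proof}

If $\beta<1/2$, choose $x$ with $\rho(x)>2\beta$ and use $\P(F>x)\le\E\rho(F)/\rho(x)$. This shows, for $\eps$ and for $s$ with $n\to\infty$, that
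\begin{equation}\label{eq:bounded}
\E\rho(F)\le\beta+o(1)\quad\Longrightarrow\quad\E F^2\le C .
\end{equation}

\subsection{Sub-Gaussian concentration}

For bounded $U\subset\R^n$, let $\wid(U)=\E\sup_{a\in U}X_a$. The next lemma is due to \citet{Aug}, with an unspecified constant in place of $2$.

\begin{lemma}\label{lem:mf}
$\log\E\exp(\sup_{a\in U}X_a)\le\sup_{a\in U}\sum_i\log\cosh a_i+2\wid(U)$.
\end{lemma}

\begin{proof}
Let $\zeta\in\{\pm1\}^n$ have probabilities proportional to $\exp(\sup_U\ip a\zeta)$, and let $\tau_i=\E(\zeta_i\mid\zeta_1,\ldots,\zeta_{i-1})$. Let $I$ be the Legendre transform of $\log\cosh$. By the chain rule for relative entropy, the left side equals
\[
\E\Bigl\{\sup_U\ip a\zeta-\sum_iI(\tau_i)\Bigr\}\le\sup_U\sum_i\log\cosh a_i+\E\sup_U\ip a{\zeta-\tau}.
\]
Given $\zeta$, draw independent signs $\eps_i$ with means $(\zeta_i-\tau_i)/2$. Each has mean zero given the earlier $\zeta_j$ and $\eps_j$, so $\eps$ is uniform. Also $\E(2\eps\mid\zeta)=\zeta-\tau$. Jensen's inequality finishes the proof.
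\end{proof}

\subsection{Coupling}

We use a coupling in the manner of \citet{Haj}. Consider two exchangeable laws for words of length $n$ over a finite alphabet. Draw their letter counts $(n_c)$ and $(n'_c)$ independently. Form two words with these counts that agree in as many positions as possible, and apply one uniform permutation to both. The results $w,w'$ have the given laws.

Let $\mathcal F$ be generated by $w$ and $(n_c')$, and note that $(n_c')$ is independent of $w$. In a nonempty class $I_c=\{i:w_i=c\}$, the fraction of altered positions is $\delta_c=(n_c-n'_c)_+/n_c$. Given $\mathcal F$, the word $w'$ is shuffled uniformly and independently within the classes. For $|f|\le1$, let $\Delta=\sum_ia_i\{f(w'_i)-f(w_i)\}$. By the variance formula for a linear permutation statistic, a class with $n_c\ge2$ contributes at most $4\delta_cn_c(n_c-1)^{-1}\sum_{I_c}a_i^2$ to the conditional variance of $\Delta$. Singletons contribute nothing. Adding the conditional mean, we obtain
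\begin{equation}\label{eq:couple}
\E(|\Delta|\mid\mathcal F)\le2\sum_c\delta_c\Bigl|\sum_{i\in I_c}a_i\Bigr|+3|a|\max_c\sqrt{\delta_c}.
\end{equation}

\begin{lemma}\label{lem:couple}
Let $\sum_ix_i=0$ and $M^2=\E\|S(s)\|^2$. Let $(w,w')$ be $(s,\eps)$ or $(\eps,s)$, coupled as above.
\begin{enumerate}
\item[(a)] For $0<u<1$, $\P\bigl(\|S(w)\|>\frac{\sqrt n+1}{\sqrt n-1}(2+\sqrt{2\log(1/u)})M\bigr)\le u$.
\item[(b)] For $w$ outside a set of probability at most $Ce^{-c\log^2n}$, and every functional $\psi$ of norm at most one,
\[
\P\bigl(|\psi(S(w'))-\psi(S(w))|>Mn^{-1/12}\mid w\bigr)\le Cn^{-1/12}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta=|\sum_i\eps_i|/n$. It is independent of $s$, and $\E\delta\le n^{-1/2}$. At most one class is altered. Its altered fraction is $\delta$ if $w=s$, and $\delta/(1+\delta)$ if $w=\eps$. The $x_i$ sum to $\pm S(w)/2$ over the two classes, so
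\[
\E(S(\eps)\mid s)=(1-\E\delta)S(s),\qquad\E(S(s)\mid\eps)=S(\eps)/(1+\delta).
\]
Hence $\E\|S(\eps)\|\le(1+n^{-1/2})M$. For $a_i=\psi(x_i)$ we have $|a|^2=(1-1/n)\E\psi(S(s))^2\le M^2$. Jensen's inequality and Lemma~\ref{lem:mf} give, for $v>0$,
\[
\E e^{v(1-n^{-1/2})\|S(s)\|}\le\E e^{v\|S(\eps)\|}\le\exp\{v^2M^2/2+2v(1+n^{-1/2})M\}.
\]
Chernoff's bound proves (a).

The right side of \eqref{eq:couple} is at most $\delta\|S(w)\|+3M\sqrt\delta$. By (a) we may discard the event $\|S(w)\|>M\log n$. If $w=\eps$, we may also discard $\delta>n^{-1/3}$. The bound then has conditional mean at most $CMn^{-1/6}$ given $w$, and Markov's inequality proves (b).
\end{proof}

\subsection{Scalar sums}

Let $t\to\infty$. For $a\in\R^n$, put
\begin{gather*}
L(a)=\sum_i|a_i|^3,\qquad\Lambda(a)=\sum_i\log\cosh(ta_i),\qquad Q(a)=\tfrac12t^2|a|^2-\Lambda(a),\\
D(a)=\tfrac12t^2-\Lambda(a)=Q(a)-\tfrac12t^2(|a|^2-1).
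\end{gather*}
Note that $x^2/2-\log\cosh x\asymp\min(x^2,x^4)$. Split the coordinates at $|ta_i|=1$ and apply Cauchy--Schwarz to the small ones. For bounded $|a|$, this gives
\begin{equation}\label{eq:LQ}
t\|a\|_\infty\le C(1+\sqrt Q),\qquad t^2L\le C(\sqrt Q+\|a\|_\infty Q).
\end{equation}

\begin{lemma}\label{lem:tilt}
If $Q(a)+|D(a)|=O(\log t)$ and $t'=t+o(1/t)$, then $\P(|X_a|>t')\sim e^{-D(a)}\Psi(t)$.
\end{lemma}

\begin{proof}
Here $|a|^2=1+O(t^{-2}\log t)$, and $L=o(1/t)$ by \eqref{eq:LQ}. Under the measure $\tilde\P$ with density $e^{tX_a-\Lambda(a)}$, the signs are independent with means $\tanh(ta_i)$. So $X_a$ has mean $t|a|^2-O(Q/t)=t+o(1)$ and variance $|a|^2-O(Q/t^2)=1+o(1)$. Now
\[
\P(X_a>t')=e^{\Lambda(a)-tt'}\,\tilde\E\bigl[e^{-t(X_a-t')};X_a>t'\bigr].
\]
The integrand has total variation $2$. By the Berry--Esseen theorem, replacing $X_a$ by a normal variable with the same mean and variance changes the expectation by $o(1/t)$. It is therefore $(1+o(1))/(t\sqrt{2\pi})$.
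\end{proof}

Suppose next that $|a|\to1$ and $L=L(a)\to0$. For fixed $\delta\in(0,1)$, eventually
\begin{equation}\label{eq:sin}
\sum_i\sin^2(\xi a_i)\ge c_\delta\xi^2\qquad\text{for }|\xi|\le(1-\delta)\pi/L.
\end{equation}
Indeed, under the weights $a_i^2/|a|^2$, the mean of $|\xi a_i|$ is at most $(1-\delta+o(1))\pi$. By Markov's inequality, the indices with $|\xi a_i|\le(1-\delta/2)\pi$ carry weight bounded away from zero. We combine \eqref{eq:sin} with $|\cos x|\le\exp(-\frac12\sin^2x)$.

Write $\rho(x)=\nu((0,x))$ for a probability measure $\nu$ on $(0,\infty)$, and set
\[
G(b,\sigma)=\E\rho(|b+\sigma Z|)=\int\P(|b+\sigma Z|>y)\,\nu(dy).
\]
The function $G$ increases in $|b|$. Differentiating the integrand shows that, on compact subsets of $\R\times(0,\infty)$,
\begin{equation}\label{eq:G}
G(b,\sigma)\ge G(0,\sigma)+cb^2,\qquad c\le\partial_\sigma G(0,\sigma)\le C .
\end{equation}

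\begin{lemma}\label{lem:BE}
Let $|a|\to1$, $b\to0$ and $L=L(a)\to0$. Then $G(b,|a|)-\E\rho(|b+X_a|)$ is at most $o(L)$ if $\rho$ is Lipschitz, and at most $(2\varphi(z)+o(1))L$ if $\rho$ is a step at $z$.
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1)$. In the Lipschitz case, write $\rho'=g_1+g_2$ with $g_1\in C_c^\infty(0,\infty)$ and $\|g_2\|_1\le\delta$. The part $g_2$ contributes at most $C\delta L$ by Berry--Esseen. The function $x\mapsto\int_0^{|x|}g_1$ has a bounded fourth derivative. By Lindeberg replacement it contributes at most $C_\delta\sum_ia_i^4\le C_\delta L^{4/3}$. Let $\delta\to0$.

For a step we use a band-limited majorant, in the spirit of \citet{Pra}. Selberg's construction \citep{Vaa} provides a fixed $e\ge0$ with $\int e=1$ and the following property. For each $N>0$ there is a continuous $g\ge\mathbf 1_{[-z,z]}$, with Fourier transform supported in $[-2\pi N,2\pi N]$, such that
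\[
g(x)-\mathbf 1_{[-z,z]}(x)=\tfrac12e(N(z+x))+\tfrac12e(N(z-x))\quad\text{a.e.}
\]
Take $N=(1-\delta)/(2L)$. By telescoping and \eqref{eq:sin}, on the Fourier support
\[
\Bigl|\prod_i\cos(\xi a_i)-e^{-\xi^2|a|^2/2}\Bigr|\le C\min(\xi^4L^{4/3},e^{-c_\delta\xi^2}).
\]
The right side has integral $o(L)$. Hence
\[
\P(|b+X_a|\le z)\le\E g(b+|a|Z)+o(L)=\P(|b+|a|Z|\le z)+\varphi(z)/N+o(L).
\]
Again let $\delta\to0$.
\end{proof}

The next lemma says that a nearly orthogonal perturbation of $X_a$, which need not be close to normal, stays independent of $X_a$ on small windows. The smoothing is that used for local limit theorems \citep{Sto}.

\begin{lemma}\label{lem:local}
Let $|a|\to1$, $|u|\le1$, $\ip au\to0$, $\ell\downarrow0$, $L(a)=o(\ell)$ and $y\to y_0$. Suppose that $V=v+X_u$, with $v$ nonrandom, converges in law to a distribution $\pi_0$. Then, for every open $O\subset\R^2$,
\[
\liminf\ \ell^{-1}\,\P\bigl(((X_a-y)/\ell,\,V)\in O\bigr)\ge\varphi(y_0)\,(\mathrm{Leb}\otimes\pi_0)(O).
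\]
\end{lemma}

\begin{proof}
For fixed $\xi,\zeta$ we claim that
\[
\prod_i\cos(\xi a_i+\zeta u_i)=e^{-\xi^2/2}\prod_i\cos(\zeta u_i)+o(1).
\]
The set $J=\{i:|u_i|>\|a\|_\infty^{1/3}\}$ has $\sum_J|a_i|\le\|a\|_\infty^{1/3}\to0$, so $\xi a_i$ can be dropped on $J$. Off $J$, use $\log\cos x=-x^2/2+O(x^4)$ and $\sum_{J^c}a_iu_i\to0$. This proves the claim. Also, by \eqref{eq:sin} and $\sin^2(x+x')\ge\frac12\sin^2x-x'^2$, the product on the left has modulus at most $e^{-c\xi^2+\zeta^2/2}$ for $|\xi|=O(1/\ell)$.

Let $g(x)=\sin^2x/x^2+\sin^2(x-1)/(x-1)^2$. It is positive and integrable, and $\hat g$ has compact support. Weight the law of $((X_a-y)/\ell,V)$ by $\ell^{-1}g$ of its first coordinate. The Fourier transform of this finite measure at $(\omega,\zeta)$ is
\[
\frac1{2\pi}\int\hat g(\ell\xi-\omega)e^{-i\xi y+i\zeta v}\prod_j\cos(\xi a_j+\zeta u_j)\,d\xi
\ \longrightarrow\ \hat g(-\omega)\varphi(y_0)\int e^{i\zeta x}\pi_0(dx),
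\]
by dominated convergence. The measures therefore converge weakly to $\varphi(y_0)g(x)dx\otimes\pi_0$. Apply the portmanteau theorem to the nonnegative lower semicontinuous function $\mathbf 1_O/g$.
\end{proof}

\subsection{Poisson approximation}

Call a sequence of vectors $a$ \emph{$\lambda$-regular}, for $\lambda>0$, if $|a|\to1$, $L(a)=o(1/t)$, and $\P(|X_a|>t')\sim\lambda\Psi(t)$ whenever $t'=t+o(1/t)$. This property is unaffected by changing $t$ by $o(1/t)$.

\begin{lemma}\label{lem:poisson}
Consider designs with $m\Psi(t)\to\lambda_0\in(0,\infty)$. Let $a$ be $\lambda$-regular with $\sum_ia_i=0$, and let $t'=t+o(1/t)$. Then $\#\{j:|\ip a{s^j}|>t'\}$ converges in law to Poisson$(\lambda\lambda_0)$.
\end{lemma}

\begin{proof}
We show that the $k$th factorial moment tends to $(\lambda\lambda_0)^k$. Call a $k$-tuple of distinct columns \emph{good} if the entrywise product of each nonempty subset of them has average at most $m^{-1/4}$ in absolute value. Given all but one of the columns in such a product, Bessel's inequality leaves at most $m^{1/2}$ violating choices for the last. So only $O(m^{k-1/2})$ tuples are bad.

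View the permuted rows of a tuple as a word over $\{\pm1\}^k$. For a word $w$, let $A(w,y)$ be the event that $|\sum_ia_iw_{il}|>y$ for all $l\le k$.

A good tuple has letter frequencies $2^{-k}+O(m^{-1/4})$. Couple it with a word of iid uniform letters, and let $w$ be either word. Outside an event of probability $o(m^{-k})$, the frequencies of $w$ are $2^{-k}+O(m^{-1/4})$ and all class sums satisfy $|\sum_{I_c}a_i|\le\log^2m$. The latter is Bernstein's inequality, which holds for sampling without replacement by \citet[Theorem~4]{Hoe}. For such $w$, \eqref{eq:couple} gives $\E(|\Delta|\mid w)\le Cm^{-1/8}$ in each of the $k$ coordinates. Thus, in both directions,
\[
\P(A(w,y))\le(1+o(1))\,\P(A(w',y-m^{-1/16}))+o(m^{-k}).
\]
As $t^2\sim2\log m$, regularity shows that all $k$ contrasts exceed $t'$ with probability $(1+o(1))(\lambda\Psi(t))^k$, uniformly over good tuples.

For a bad tuple with word $w$, let $w'$ have iid letters drawn from the frequencies of $w$. Then $\E\delta_c\le n_c^{-1/2}$ and $|\sum_{I_c}a_i|\le n_c^{1/2}|a|$, so $\E(|\Delta|\mid w)\le C$. Eventually, therefore, $\P(A(w,t'))\le2\P(A(w',t-\sqrt t))$. For each choice of signs, $W_i=\sum_l\pm w'_{il}$ is bounded and, by orthogonality, has mean $0$ and variance $k$. Hence $\log\E e^{yW_i}\le ky^2/2+C|y|^3$ for all $y$. Chernoff's bound gives
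\[
\P(A(w',t-\sqrt t))\le2^k\exp\{-kt(t-\sqrt t)+kt^2|a|^2/2+Ct^3L(a)\}=m^{-k+o(1)}.
\]
The bad tuples thus contribute $o(1)$.
\end{proof}

\section{Proofs of main theorems}\label{app:B}

The central step shows that a single functional accounts for any tail comparable to $\Psi(t)$.

\begin{proposition}\label{prop:one}
Fix a scale function with $\beta<1/2$, and let $t\to\infty$. Let $w=\eps$, or let $w=s$ with $\sum_ix_i=0$ and $t^2=O(\log n)$. Suppose that
\begin{equation}\label{eq:hyp}
\E\rho(\|\theta+S(w)\|)\le\beta+o(t^{-2}).
\end{equation}
Every subsequence has a further subsequence on which one of the following holds.
\begin{enumerate}
\item[(i)] $\P(\|S(w)\|>t)=o(\Psi(t))$.
\item[(ii)] For some $\lambda\in(0,K]$, some $t'=t-o(1/t)$ and some linear functionals $\psi$, the vectors $a=(\psi(x_i))_i$ are $\lambda$-regular and
$\P(\|S(w)\|>t,\ |\ip aw|\le t')=o(\Psi(t))$.
\end{enumerate}
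\end{proposition}

\begin{proof}
Steps 1--5 treat $w=\eps$. Let $F=\|\theta+S(\eps)\|$ and $\mathcal T=\{(\psi(x_i))_i:\|\psi\|\le1\}$. This set is compact and symmetric, and $\|S(\eps)\|=\sup_{\mathcal T}X_a$. For each $a\in\mathcal T$, choose a corresponding $\psi$ and put $b_a=\psi(\theta)$, so that $|b_a+X_a|\le F$. By \eqref{eq:bounded}, $|a|$, $b_a$ and $\wid(\mathcal T)$ are bounded. Fix a constant $A\ge2\wid(\mathcal T)+1$.

\emph{Step 1: functionals with small $D$ are nearly standard normal.}
Berry--Esseen, \eqref{eq:G} and \eqref{eq:hyp} give $|a|\le1+CL(a)+o(t^{-2})$, uniformly on $\mathcal T$. With \eqref{eq:LQ}, this yields $D\ge Q-C\sqrt Q-C\|a\|_\infty Q-o(1)$. So for a small fixed $\delta_0>0$,
\begin{equation}\label{eq:DQ}
D(a)\ge Q(a)/2-C\qquad\text{if }\|a\|_\infty\le\delta_0 .
\end{equation}

Suppose instead that $\|a\|_\infty>\delta_0$. Let $a'$ retain only the coordinates of modulus at most $t^{-1/2}$. Then $\Lambda(a)\le t^2|a'|^2/2+Ct^{3/2}$. Flipping the sign of the largest coordinate shows that $|b_a+X_{a-a'}|\ge\delta_0$ with probability at least $1/2$. If $|a'|\ge1/2$, conditioning on $X_{a-a'}$ and applying Berry--Esseen and \eqref{eq:G} gives $\beta+o(1)\ge G(0,|a'|)+c$. In all cases, therefore, $|a'|\le1-c$ and $D(a)\ge ct^2$.

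It follows that $D\ge-C$ on $\mathcal T$. For $1\le d\le At$, let $\mathcal T_d=\{a\in\mathcal T:D(a)\le d\}$ and $h=d/t^2$. By \eqref{eq:DQ} and \eqref{eq:LQ}, uniformly on $\mathcal T_d$,
\begin{equation}\label{eq:level}
Q(a)=O(d),\qquad L(a)=O(h),\qquad|a|=1+O(h).
\end{equation}
Consequently $\E\rho(|b_a+X_a|)\ge\beta+cb_a^2-Ch$. Comparing with \eqref{eq:hyp}, we get $b_a=O(\sqrt h)$ and
\begin{equation}\label{eq:slack}
\int\P(|b_a+X_a|\le y<F)\,\nu(dy)=\E\{\rho(F)-\rho(|b_a+X_a|)\}\le Ch .
\end{equation}

\emph{Step 2: up to sign, they form one small cluster.}
Let $a_0$ minimize $D$ over $\mathcal T$, and write $X_0=X_{a_0}$ and $b_0=b_{a_0}$. Suppose that $\mathcal T_d$ is nonempty, and put $U_d=\{a\in\mathcal T_d:\ip a{a_0}\ge0\}$. Then $\mathcal T_d=U_d\cup-U_d$. We claim that, uniformly on $U_d$,
\begin{equation}\label{eq:diam}
\ell:=\{|a-a_0|^2+(b_a-b_0)^2\}^{1/2}=O(h).
\end{equation}

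Fix a compact $I\subset(0,\infty)$ with $\nu(I)>0$. Given $a$, choose $y\in I$ at which the integrands in \eqref{eq:slack} for $a$ and $a_0$ are both $O(h)$. Since $F$ dominates both $|b_a+X_a|$ and $|b_0+X_0|$,
\begin{equation}\label{eq:symdiff}
\P\bigl(\{|b_0+X_0|\le y\}\,\triangle\,\{|b_a+X_a|\le y\}\bigr)=O(h).
\end{equation}

Suppose that $\ell/h\to\infty$ along a subsequence. Pass to a further one on which $y$ and $\ip a{a_0}$ converge. The pair $(X_0,X_a)$ then tends to a standard normal pair with nonnegative correlation. By \eqref{eq:symdiff} this correlation is one, so $\ell\to0$. Put $u=(a-a_0)/\ell$ and $V=(b_a-b_0)/\ell+X_u$. By \eqref{eq:level},
\[
2\ip u{a_0}=(|a|^2-|a_0|^2)/\ell-\ell|u|^2\to0,\qquad L(a_0)=o(\ell).
\]
Since $\E V^2=1$ and $\E V^4\le3$, we may assume that $V$ converges in law, and the limit is not concentrated at zero. Let $W=(b_0+X_0-y)/\ell$, so that $W+V=(b_a+X_a-y)/\ell$. By Lemma~\ref{lem:local}, for a large fixed $C$,
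\[
\P\bigl(|W|<1,\ |V|<C,\ W(W+V)<0\bigr)\ge c\ell .
\]
This event eventually lies in the one in \eqref{eq:symdiff}, a contradiction. So \eqref{eq:diam} holds.

\emph{Step 3: the cluster has small width.}
The variable $H=\sup_{U_d}X_{a-a_0}$ is a convex $O(h)$-Lipschitz function of $\eps$, with mean $\wid(U_d)$. The inequality of \citet{Tal} gives $\P(|H-\E H|>x)\le Ce^{-cx^2/h^2}$. Also $F\ge b_0+X_0+H-Ch$. Put $x_0=\wid(U_d)-C'h\sqrt{\log t}$ with $C'$ large. Then $F\ge b_0+X_0+x_0$ outside an event of probability $t^{-2}\le h$. If $x_0>0$, take $y\in I$ as in Step~2. By Berry--Esseen,
\[
Ch\ge\P(|b_0+X_0|\le y<F)\ge\P\bigl(y-\min(x_0,y)<b_0+X_0\le y\bigr)-h\ge c\min(x_0,y)-Ch .
\]
Thus $x_0\le Ch$, and
\begin{equation}\label{eq:width}
\wid(U_d)=O(h\sqrt{\log t}).
\end{equation}

\emph{Step 4: only $\pm a_0$ matters.}
For $U\subset\mathcal T$, Lemma~\ref{lem:mf} and Chernoff's bound give
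\[
\P\Bigl(\sup_UX_a>t\Bigr)\le\exp\Bigl\{-t^2/2-\inf_UD+2t\wid(U)\Bigr\}.
\]
For $U=\mathcal T\setminus\mathcal T_{At}$, this is $o(\Psi(t))$ by the choice of $A$. For $U=U_{At}\setminus U_{3\log t}$ it is again $o(\Psi(t))$, because $t\wid(U)\le C\sqrt{\log t}$ by \eqref{eq:width}. If $\mathcal T_{3\log t}$ is empty, we have (i).

Otherwise let $U=U_{3\log t}$. Its diameter and width are at most $\omega=Ct^{-2}\log^{3/2}t$. Put $\tau_i=\tanh(ta_{0i})$. Convexity of $\Lambda$ and the choice of $a_0$ give
$t\ip\tau{a-a_0}\le\Lambda(a)-\Lambda(a_0)\le0$. Hence
\[
\sup_UX_a\le X_0+H',\qquad H'=\sup_U\ip{a-a_0}{\eps-\tau}.
\]
Let $\tilde\P$ have density $e^{tX_0-\Lambda(a_0)}$. As in the proof of Lemma~\ref{lem:mf}, the vector $\eps-\tau$ under $\tilde\P$ is a conditional expectation of twice a uniform sign vector. Jensen's inequality and that lemma give $\tilde\E e^{H'/\omega}\le e^6$. Therefore, with $\eta=t^{-3/2}$,
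\[
\P\Bigl(\sup_UX_a>t,\ X_0\le t-\eta\Bigr)\le e^{\Lambda(a_0)-t^2}\,\tilde\E[e^{tH'};H'>\eta]\le Ce^{-t^2/2-(1/\omega-t)\eta}=o(\Psi(t)).
\]
By symmetry, $\P(\|S(\eps)\|>t,\ |X_0|\le t-\eta)=o(\Psi(t))$.

Lemma~\ref{lem:tilt} applies to $a_0$. If $D(a_0)\to\infty$, we again have (i). Otherwise we may assume that $D(a_0)$ converges. Then $a_0$ is $\lambda$-regular with $\lambda=\lim e^{-D(a_0)}$.

\emph{Step 5: $\lambda\le K$.}
Write $a=a_0$. Now $Q=O(1)$, $t\|a\|_\infty=O(1)$, $|a|=1+O(t^{-2})$ and $y:=t^2L=O(1)$. The coordinates with $|ta_i|>t^{-1/4}$ contribute $O(t^{-3/4}Q)=o(1)$ to $y$. On the others, use Cauchy--Schwarz and $x^2/2-\log\cosh x\sim x^4/12$. This gives $Q\ge y^2/12-o(1)$.

Let $\kappa=0$ for Lipschitz $\rho$ and $\kappa=1/z$ for a step. In the latter case, $\partial_\sigma G(0,1)=2z\varphi(z)$. Thus Lemma~\ref{lem:BE}, \eqref{eq:G} and \eqref{eq:hyp} give $|a|\le1+\kappa L+o(t^{-2})$. It follows that
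\[
-D(a)=\tfrac12t^2(|a|^2-1)-Q\le\kappa y-y^2/12+o(1)\le3\kappa^2+o(1)=\log K+o(1).
\]

\emph{Step 6: balanced signs.}
By \eqref{eq:bounded}, $M$ is bounded. Let $\eta=Cn^{-1/12}=o(t^{-2})$. Apply Lemma~\ref{lem:couple}(b) given $\eps$, with a functional norming $\theta+S(\eps)$. It shows that $\|\theta+S(\eps)\|\le\|\theta+S(s)\|+\eta$ outside an event of probability $O(\eta)$. Both kinds of scale function satisfy
\[
\rho\bigl((x+\eta)/(1+C\eta)\bigr)\le\rho(x)+C\eta .
\]
Hence \eqref{eq:hyp} holds for $\eps$ once $\theta$ and the $x_i$ are divided by $1+C\eta$. Apply Steps 1--5 to these vectors at the threshold $(t-\eta)/(1+C\eta)=t-o(1/t)$.

Now apply Lemma~\ref{lem:couple}(b) given $s$, to a functional norming $S(s)$ and, in case (ii), to the functional defining $a$. The exceptional set has probability $o(\Psi(t))$. Off it, with conditional probability $1-o(1)$, we have $\|S(\eps)\|\ge\|S(s)\|-\eta$ and $|\ip a{s-\eps}|\le\eta$. So (i) and (ii) pass to $s$, with $t'$ lowered by $\eta$.
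\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
The upper bound in (a) is immediate from Proposition~\ref{prop:one}. For (b), centre the $x_i$, which does not change $S(s)$. In case (ii), Lemma~\ref{lem:couple}(b) and regularity give $\P(|\ip as|>t')\le(\lambda+o(1))\Psi(t)$, and (b) follows.

For the lower bound with Lipschitz $\rho$, take $x_i=\sigma/\sqrt n$. Let $n\to\infty$ and then $\sigma\uparrow1$, with $t$ fixed.

For a step, let $N=\lfloor t^2z^2/6\rfloor$. Let $k$ be the largest integer with $k\equiv N-1\pmod2$ and $z\sqrt k\le N-N^{-1/2}$. Let $a$ have $k$ entries equal to $z/(N-1)$ and the rest zero. The de Moivre--Laplace approximation with continuity correction gives
\begin{equation}\label{eq:example}
\P(|X_a|>z)=\Psi(N/\sqrt k)+O(1/k)\le\beta-cN^{-3/2}.
\end{equation}
So $x_i=a_i$ and $\theta=0$ are admissible. Moreover, $|a|=1+(1+o(1))/N$ and $Q(a)\sim t^4/(12k)\to3/z^2$. Hence $D(a)\to3/z^2-6/z^2=-\log K$, and Lemma~\ref{lem:tilt} shows that $a$ is $K$-regular.
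\end{proof}

Two proofs below use the following normalization. Let $\beta<1/2$, $\eta\downarrow0$, $n\to\infty$ and $M>0$, and put
\[
\sigma_*=\inf\Bigl\{\sigma>0:\inf_\theta\E\rho(\|\theta+S(s)\|/\sigma)\le\beta+\eta\Bigr\}.
\]
This is finite, and it is positive by \eqref{eq:bounded}. Rescale the data so that $\sigma_*=1-\eta$. Then
\begin{equation}\label{eq:norm}
\E\rho(\|\theta+S(s)\|)\le\beta+2\eta\ \text{ for some }\theta,\qquad
\E\rho\Bigl(\frac{\|\theta+S(s)\|}{1-2\eta}\Bigr)>\beta+\eta\ \text{ for all }\theta .
\end{equation}
When $M=0$, all the upper bounds below are trivial.

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Conditionally on the unordered data, $T_0$ and the $B$ permuted values are iid copies of $\|S(s)\|$. Define $t$ by $K\Psi(t)=u$, and normalize with $\eta=t^{-2}(t^6/B)^{1/4}=o(t^{-2})$. By \eqref{eq:norm} and Hoeffding's inequality, $\P(\hat\sigma<1-2\eta)\le e^{-2B\eta^2}=o(u)$. By Theorem~\ref{thm:tail}(b), $\P(T_0>t(1-3\eta))\le(1+o(1))u$. The event $\hat p\le u$ lies in the union of these two.
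\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
Write $n=4q$. For $j\ne l$, the pair $(s^j,s^l)$ is uniform over orthogonal pairs in $\Omega_n$. The operator $g\mapsto\E(g(s^l)\mid s^j=\cdot)$ commutes with $\mathbb S_n$, so it acts on $V_d$ as a scalar $\omega_d$. These are normalized eigenvalues of the Johnson scheme \citep{Del}, and we compute them directly.

Take $s^j=(1,-1,1,-1,\ldots)$, where $f_d=1$. The odd and even entries of $s^l$ are then independent uniform elements $u,v$ of $\Omega_{2q}$. The vector $(u-v)/2$ is exchangeable, with $J$ entries $+1$ and $J$ entries $-1$. Here $J$ is the overlap of two independent uniform $q$-subsets of $2q$ points. The elementary symmetric polynomials of this vector are the coefficients of $(1-x^2)^J$. Hence $\omega_d=0$ for odd $d$, and
\[
|\omega_{2k}|=\frac{\E\binom Jk}{\binom{2q}{2k}}=\frac{\binom qk}{\binom{2q}k}\cdot\frac{\binom qk}{\binom{2q}{2k}} .
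\]
For $1\le k<q$, the first factor is at most $1/2$. The second is symmetric under $k\mapsto q-k$ and equals $\prod_{i\le k}(2i-1)/(2q-2i+1)$, so it is at most $1/(2q-1)$. For $k=q$, use $\binom{2q}q\ge4q-2$. Thus $|\omega_d|\le1/(n-2)$ for all $d\ge1$. This bounds the correlation of $g_j(s^j)$ and $g_l(s^l)$, and summing over pairs proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\beta<1/2$, $t=t_m$ and $\lambda_0=-\log(1-\alpha)$. Note that $t^2\sim2\log m$ and $m<n$.

For the upper bound, it suffices to treat an arbitrary sequence of conditional models \eqref{eq:cond}. Normalize with $\eta=m^{-1/4}$. By \eqref{eq:norm}, the average $m^{-1}\sum_j\rho(\|\hat\theta_j\|/(1-2\eta))$ has mean above $\beta+\eta$, whatever the effects are. Its variance is at most $1/(2m)$ by Proposition~\ref{prop:var}. Hence $\P(\hat\sigma<1-2\eta)\le m^{-1/2}$, and the error probability is at most
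\[
\P\Bigl(\max_j\|S(s^j)\|>t(1-2\eta)\Bigr)+o(1).
\]
Apply Proposition~\ref{prop:one} at the threshold $t(1-2\eta)=t-o(1/t)$. In case (i), a union bound makes the display $o(1)$. In case (ii), a union bound and Lemma~\ref{lem:poisson} bound it by
\[
\P\Bigl(\max_j|\ip a{s^j}|>t'\Bigr)+o(1)\to1-e^{-\lambda\lambda_0}\le1-(1-\alpha)^K.
\]

For the lower bound, take scalar responses with $\mu_i=0$. If $\rho$ is Lipschitz, take normal errors for which the $\hat\theta_j$ are iid standard normal. By \eqref{eq:G} and Chebyshev's inequality, $\hat\sigma=1+O_{\P}(m^{-1/2})$. The error probability therefore tends to $\alpha$.

If $\rho$ is a step, let the errors be a uniform permutation of $na$, with $a$ as in \eqref{eq:example}. This is possible because $k=O(\log^2m)$. Any $k$ coordinates of $s$ are within total variation distance $O(k^2/n)$ of independent signs, so the inequality in \eqref{eq:example} also holds for $\ip as$. As $N=O(\log m)$, Proposition~\ref{prop:var} gives $\P(\hat\sigma\le1)\to1$. Centring $a$ leaves each $\ip a{s^j}$ unchanged, and it changes $Q(a)$ and $D(a)$ by $o(1)$. The centred vector is thus $K$-regular. By Lemma~\ref{lem:poisson}, the error probability is at least $1-e^{-K\lambda_0}-o(1)$.

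Finally, if $\beta\ge1/2$ and $m=n-1$, then $\hat\sigma=0$ whenever at most $n/2-1$ estimates are nonzero. Apply Proposition~\ref{prop:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Work in \eqref{eq:cond} with $M=1$. Let $u=1/(m\log m)$, and choose $x$ with
\[
\P(\|S(s)\|>x)\le u\le\P(\|S(s)\|\ge x).
\]
Then $\max_j\|S(s^j)\|\le x$ with probability tending to one, and $x\ge c$ by Lemma~\ref{lem:anti}. Put $\varrho=1/\{(1+\delta/2)c_m\}$ and $\eta=n^{-1/12}=o(\varrho x)$. Define
\[
A=\{\eps:\|S(\eps)\|\ge x-\eta\},\qquad B=\{\eps:\|S(\eps)\|\ge\varrho(x-\eta)\}.
\]
By Lemma~\ref{lem:couple}(b), eventually $\P(A)\ge u/2$.

Let $\eps'$ be a $\varrho$-correlated copy of $\eps$. Given $\eps\in A$, let $\psi$ norm $S(\eps)$. Then $\psi(S(\eps'))-\varrho\psi(S(\eps))$ is a sum of independent centred terms, each with kurtosis at most $4/(1-\varrho^2)\le C_\delta$. The sum obeys the same bound, so by H\"older's inequality it is nonnegative with probability at least $c_\delta$. Two-function hypercontractivity \citep[Chapter~10]{OD} now gives, for $p,q>1$ with $(p-1)(q-1)=\varrho^2$,
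\[
c_\delta\P(A)\le\P(\eps\in A,\eps'\in B)\le\P(A)^{1/p}\P(B)^{1/q}.
\]
Taking $q=1+2/\delta$ yields
\[
\P(B)\ge c\,\P(A)^{(1+\delta/2)\varrho^2}\ge c\,(r/m)^{(1+o(1))/(1+\delta/2)},
\]
so $m\P(B)/r\to\infty$.

Put $y=\varrho(x-\eta)-\eta$. By Lemma~\ref{lem:couple}(b), eventually $\P(\|S(s)\|\ge y)\ge\P(B)/2$. Since $\max_\pm\|\theta_j\pm S\|\ge\|S\|$, we get $\P(\|\hat\theta_j\|\ge y)\ge\P(B)/4$ for every $j$. The number of such $j$ has mean of larger order than $r$, and by Proposition~\ref{prop:var} its variance is at most twice its mean. So $T_{[r]}\ge y$ with probability tending to one. As $(1+\delta)c_my\ge x$ eventually, the first limit follows.

For the second, take iid standard normal estimates. Then $T_{[1]}\sim\sqrt{2\log m}$ and $T_{[r]}\sim\sqrt{2\log(m/r)}$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Work in \eqref{eq:cond}. By Lemma~\ref{lem:anti}, the event $A_j=\{\|\hat\theta_j\|\ge\gamma_n(p)M\}$ has probability $p_j\ge p$. The variable $N=\sum_j(p/p_j)\mathbf 1_{A_j}$ has mean $pm$. By Proposition~\ref{prop:var}, its variance is at most $2mp(1-p)$. If $T_{[r]}<\gamma_n(p)M$, then $N\le r-1$, which has probability at most $\alpha_0$ by Cantelli's inequality. Now apply Lemma~\ref{lem:couple}(a) with $u=(\alpha-\alpha_0)/m$, and take a union bound over the contrasts.
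\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
First let $\mu=(-1,0,\ldots,0)$, and let the errors be a uniform permutation of $(1,0,\ldots,0)$. With probability $1/n$ all responses vanish. Then $R=0$, although every $|\theta_j|=1/n$.

Next let $\mu=0$, and let the errors be a uniform permutation of $(1,1,0,\ldots,0)$. Adjoining a constant column to a saturated design gives a Hadamard matrix, so two distinct rows of the design agree in exactly $n/2-1$ columns. Exactly $n/2-1$ estimates are therefore nonzero. If $k\ge n/2-1$, then $R=0$ and coverage fails with probability one.
\end{proof}

\end{document}
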